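\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\om}{\boldsymbol\omega}
\newcommand{\ze}{\boldsymbol\zeta}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\irm}{\mathrm{i}}
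\newcommand{\jb}[1]{\langle #1\rangle}

\title{Sharp Limits of Product Random Features against Spectral Bias\\
in Physics-Informed Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Liao and Zhong proposed product random features, with one frequency distribution for each variable, as a way to reduce the spectral bias of physics-informed solvers. We determine how much the choice of these distributions can achieve for the Helmholtz, transport and wave equations on a square. We count the stable gradient steps, started from zero, needed to reach a small fixed relative error in the worst case over solutions of frequency at most $K$, with forcing and boundary data allowed. For a sum of a fixed number $J$ of product networks, this count is at least of order $K^{\gamma_J}$, where
\[
\gamma_J=\frac{3}{2-5\cdot7^{-J}}\ \ \text{(Helmholtz)},\qquad
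\gamma_J=2\ \ \text{(transport)},\qquad
\gamma_J=\frac{2}{1-3^{-J}}\ \ \text{(wave)}.
\]
A single product therefore has exponents $7/3$, $2$ and $3$. For sine--cosine features the bounds hold for all widths, frequencies, amplitudes, collocation points and adaptive loss weights. Sufficiently wide networks with explicit distributions attain them: in $L^2$ for transport, in $H^1$ for the wave equation, and in a weighted residual norm for Helmholtz (also in $H^{5/3}$ if $J=1$). With high probability, a Gaussian product needs at least order $K^4/\log^2K$ steps for the two second-order equations. Without the product structure, the optimal counts in a residual norm fall to order $1$ for transport and order $K$ for the wave equation.
\end{abstract}

\section{Introduction}\label{sec:intro}
Physics-informed methods solve a partial differential equation (PDE) by minimizing its squared residuals at collocation points~\cite{Raissi}. Gradient methods reduce different frequencies of the error at very different speeds, and this spectral bias is a major cause of slow training~\cite{WYP,WWP}. Random Fourier features~\cite{RR} give direct control over the bias, because the distribution of the frequencies sets the speed at which each of them is learned.

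Chen, Liao and Zhong~\cite{CLZ} build on this with the product network
\begin{equation}\label{eq:CLZ}
u_\cb(x,t)=\sum_{m=1}^{N_x}\sum_{n=1}^{N_t}c_{mn}\cos(\xi_mx+b_m)\cos(\tau_nt+b'_n),
\end{equation}
in which the $\xi_m$ and the $\tau_n$ are drawn from two different distributions. With Gaussian distributions tuned to each problem, they obtain much smaller errors than their baselines on Helmholtz, transport and wave benchmarks. They present the method as a partial remedy for spectral bias, and leave the selection of the distributions and the analysis of the optimization error to future work.

We ask how far any selection of the distributions can improve this method. The obstruction comes from the product itself. A product measure that puts mass at the frequencies $(\xi,\tau)$ and $(\xi',\tau')$ also puts mass at the other two corners of the rectangle, $(\xi,\tau')$ and $(\xi',\tau)$. The solutions need the first two corners. The symbol of the PDE is large at the other two, and this forces a small step size. Adding further product networks allows smaller rectangles, and we compute exactly what each additional product gains.

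Our complexity measure is the number of stable gradient steps from zero that are needed to reach a small fixed relative error. We take the worst case over a class $U_K$ of solutions of frequency at most $K$ on the unit square. The features may depend on the equation and on $K$, but not on the individual solution. Our contributions, summarized in Table~\ref{tab}, are the following.
\begin{itemize}
\item[(I)] We prove a lower bound of order $K^{\gamma_J}$ for every sum of $J$ product networks, in each of the norms $H^r$, $0\le r\le2$, and in residual norms (Theorem~\ref{thm:lower}). For sine--cosine features, the collocation points and their weights may change arbitrarily during training. For random phases, as in \eqref{eq:CLZ}, the bound holds with high probability for fixed collocation points and arbitrary scalar loss weights.
\item[(II)] We construct distributions that attain every one of these exponents, given enough features and collocation points, in the norms listed in Theorem~\ref{thm:upper}.
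\item[(III)] We show that for the Helmholtz and wave equations, with high probability, no choice of two Gaussian variances brings a single product below order $K^4/\log^2K$ (Theorem~\ref{thm:gauss}).
\item[(IV)] We show that features concentrated near the characteristic set are polynomially faster, in a residual norm, than any fixed number of products. Their optimal step counts have order $1$ for transport and order $K$ for the wave equation (Theorem~\ref{thm:free}).
\end{itemize}
The lower bounds also limit momentum methods and the conditioning of the ridge objective of~\cite{CLZ} (Corollary~\ref{cor}). They are not iteration bounds for Adam or L-BFGS, the optimizers used there.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & Gaussian product & Best product & Best sum of $J$ products & Best Fourier network\\
\midrule
Helmholtz & $\gtrsim K^4/\log^2K$ & $K^{7/3}$ & $K^{3/(2-5\cdot7^{-J})}$ & not treated\\
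Transport & $\gtrsim K^2$ & $K^2$ & $K^2$ & $1$\\
Wave & $\gtrsim K^4/\log^2K$ & $K^3$ & $K^{2/(1-3^{-J})}$ & $K$\\
\bottomrule
\end{tabular}
\caption{Worst-case numbers of stable gradient steps. The orders in the last three columns are exact in the norms specified in Theorems~\ref{thm:upper} and~\ref{thm:free}.}
\label{tab}
\end{table}

Section~\ref{sec:bg} defines the networks, the equations and the training procedure. Section~\ref{sec:main} proves the lower bounds and a general convergence criterion. Section~\ref{sec:bench} applies the criterion to the three benchmarks, and Section~\ref{sec:conc} concludes. The appendix collects the Sobolev and PDE estimates that we use.

\subsection{Related Work}
The closest earlier result is due to De Ryck, Bonnet, Mishra and de B\'ezenac~\cite{DeRyck}. For the one-dimensional Poisson equation and the Fourier basis of degree $K$, they prove that the loss has condition number at least $K^4$, and that rescaling the basis by the inverse symbol makes it bounded. They also precondition advection in experiments. Molina et al.~\cite{Molina} use the operator to choose the initial frequency distribution of a Fourier feature network. Our two non-product constructions start from this inverse-symbol idea. Our lower bounds measure how much of it is lost when the distribution has to factorize.

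Separate Fourier embeddings for space and time appear in Wang, Wang and Perdikaris~\cite{WWP}. Rathore et al.~\cite{Rathore} show that an ill-conditioned operator gives an ill-conditioned loss, and Zhang et al.~\cite{ZZZZ} bound from below the time that shallow networks take to learn a high frequency. Adaptive loss weights are proposed in~\cite{WYP,SA}. We know of no earlier lower bound that holds uniformly over the factors of a product network.

Beyond the $H^1$ estimate of~\cite{CLZ}, approximation by random features is studied by Ming and Yu~\cite{MY}, who prove spectral rates, and by Chen, Luo and Peng~\cite{CLP}, who give upper and lower bounds in terms of the numbers of features and collocation points. The obstruction studied here remains however large these two numbers are.

Two of our tools are borrowed. The rectangle argument is a multiplicative form of the one used for approximation by sums of univariate functions~\cite{DS}. The passage from a kernel to finitely many features through covariance operators is in the spirit of Bach~\cite{Bach}.

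\subsection{Notation}
Let $D=(0,1)^2$. Points are $\xb=(x,t)$ and frequencies are $\om=(\xi,\tau)$. We write $\jb{s}=(1+|s|^2)^{1/2}$, $\|\cdot\|_r$ for the norm of $H^r(D)$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a linear functional $\ell$, we put $\hat\ell(\om)=\ell(e^{\irm\om\cdot\xb})$. Constants in $\lesssim$ may depend on the equation, on $J$, and on a failure probability $\delta$ when there is one. They never depend on $K$, the network or the loss. Throughout, $K$ exceeds a constant that depends on the equation and on $J$.

\section{Background}\label{sec:bg}
\subsection{Fourier Feature Networks}
A network is a function $u_\cb=\sum_nc_n\varphi_n$ with finitely many fixed features $\varphi_n$ and trainable real coefficients.

\begin{definition}
A {\bf plain network} has the features $r_n\cos(\om_n\cdot\xb)$ and $r_n\sin(\om_n\cdot\xb)$, with arbitrary frequencies $\om_n$ and amplitudes $r_n>0$. A {\bf product network} has as features all products of a feature of a plain network in $x$ with a feature of a plain network in $t$. A {\bf sum} of networks uses the union of their lists of features. We call all of these {\bf Fourier networks}.
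\end{definition}

Each Fourier network has a finitely supported even {\bf spectral measure} $\rho\neq0$ such that $\sum_n\varphi_n(\xb)\varphi_n(\xb')=\int e^{\irm\om\cdot(\xb-\xb')}d\rho$. For a product network, $\rho$ is a product of two even measures on $\R$. For a sum, the measures add. Every complex linear functional $\ell$ satisfies
\begin{equation}\label{eq:parseval}
\sum_n|\ell(\varphi_n)|^2=\int|\hat\ell|^2d\rho,\qquad\text{and hence}\qquad
|\ell(u_\cb)|^2\le\|\cb\|^2\int|\hat\ell|^2d\rho .
\end{equation}

The {\bf random-phase version} of a network replaces each pair $r\cos(\cdot)$, $r\sin(\cdot)$ by the single feature $\sqrt2\,r\cos(\cdot+b)$, with independent uniform phases $b$. In a product this is done in each factor, which gives \eqref{eq:CLZ} when the amplitudes are equal. We assign to it the same $\rho$. Each of its functions is a function of the sine--cosine network with at most twice the coefficient norm. So the inequality in \eqref{eq:parseval} remains true with a factor $4$.

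For an even, continuous, positive weight $w$, let $H_w$ be the Hilbert space of real functions $v=\int\hat v(\om)e^{\irm\om\cdot\xb}d\om$ with $\|v\|_w^2=\int|\hat v|^2/w<\infty$. To {\bf sample from $w$} means to draw $n$ independent frequencies with density proportional to $w$ on $[-R,R]^2$ and to form a plain network. If $w$ is given as $\sum_{j\le J}g_j(\xi)g_j(\tau)$, we instead form a sum of $J$ product networks, drawing $n$ frequencies for each factor from $g_j$ on $[-R,R]$. The amplitudes are equal within each factor or plain network, and are scaled so that $\E\rho=w\mathbf 1_{[-R,R]^2}\,d\om$.

\subsection{Model Problems}
Fix $0\le\mu<2\pi^2$ and $a>0$. Let $\Gamma$ be the union of the sides $x=0$, $t=0$ and $x=1$ of $D$, identified with an interval by arc length. The task is to recover $u$ from the data $\Ac_ju$, where $\Ac_0=\Pc$ acts in $D$ and
\begin{align*}
\text{(H)}\quad&\Pc=\partial_x^2+\partial_t^2+\mu, &&\Ac_1v=v|_{\partial D};\\
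\text{(T)}\quad&\Pc=\partial_t+a\partial_x, &&\Ac_1v=v(\cdot,0), &&\Ac_2v=v(1,\cdot)-v(0,\cdot);\\
\text{(W)}\quad&\Pc=\partial_t^2-a^2\partial_x^2, &&\Ac_1v=v|_\Gamma, &&\Ac_2v=\partial_tv(\cdot,0).
\end{align*}
After rescaling to $D$, the benchmarks of~\cite{CLZ} use these operators with $\mu=4$, $a=6$ and $a=2$, respectively. We denote the symbol of $\Pc$ by $p$, so that $\Pc e^{\irm\om\cdot\xb}=p(\om)e^{\irm\om\cdot\xb}$. For $J\ge1$ we put
\[
\gamma_J=\frac3{2-5\cdot7^{-J}}\ \text{ for (H)},\qquad\gamma_J=2\ \text{ for (T)},\qquad\gamma_J=\frac2{1-3^{-J}}\ \text{ for (W)}.
\]

\begin{definition}
The class $U_K$ of solutions of {\bf frequency at most $K$} consists of the real nonzero $u\in H^7(D)$ with $\|u\|_7\le K\|u\|_6$. For (W) we also require $\|u\|_{H^1(\Gamma)}^2\le K\|u\|_{H^{1/2}(\Gamma)}^2$.
\end{definition}

Interpolating $H^6$ between $H^r$ and $H^7$ gives $\|u\|_7\lesssim K^{7-r}\|u\|_r$. A second interpolation gives the Bernstein inequalities
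\begin{equation}\label{eq:bern}
\|u\|_s\lesssim K^{s-r}\|u\|_r,\qquad u\in U_K,\quad0\le r\le s\le6.
\end{equation}
The {\bf residual norm} $X$ is defined by
\[
\|v\|_X^2=\|\Pc v\|_0^2+
\begin{cases}
\lambda\|\Ac_1v\|_{L^2}^2&\text{for (H)},\\
\|\Ac_1v\|_{L^2}^2+\|\Ac_2v\|_{L^2}^2&\text{for (T)},\\
\|\Ac_1v\|_{H^{1/2}(\Gamma)}^2+\|\Ac_2v\|_{L^2}^2&\text{for (W)},
\end{cases}
\]
where $\lambda$ is any number in $[1,K^{\gamma_J}]$. By Lemma~\ref{lem:pde}, it dominates $\|v\|_0$ for (T) and $\|v\|_{1/2}$ for (H) and (W). An {\bf admissible norm} is a residual norm or one of the norms $H^r(D)$, $0\le r\le2$.

\subsection{Physics-Informed Training}
A loss for the solution $u$ is a function
\begin{equation}\label{eq:loss}
\Lc(\cb)=\sum_j\int|\Ac_j(u_\cb-u)|^2d\nu_j+\nu_*\|\cb\|^2=:\|\Ab\cb-\yb\|^2 .
\end{equation}
Here $\nu_*\ge0$, and $\nu_j$ is a finitely supported nonnegative measure that records the collocation points for $\Ac_j$ and their weights. We absorb the step size into the weights, so that a gradient step is $\cb^+=\cb-\frac12\nabla\Lc(\cb)$. The loss is {\bf stable} if $\|\Ab\|\le1$. This is the usual rule that the step size is at most the reciprocal of the largest Hessian eigenvalue.

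{\bf Stable gradient descent} starts from $\cb_0=0$ and takes each step on some stable loss. The loss may change at every step and may depend on $u$ and on the past. This covers resampling, mini-batches and self-adaptive weights, as long as each step is stable.

For a stable loss and every vector $\bb$, we have the standard inequality (see~\cite{BT})
\begin{equation}\label{eq:gd}
\|\cb^+-\bb\|^2+\Lc(\cb^+)\le\|\cb-\bb\|^2+\Lc(\bb).
\end{equation}
Indeed, with $\gb=\frac12\nabla\Lc(\cb)$, stability gives $\|\gb\|^2\le\Lc(\cb)-\Lc(\cb^+)$ and convexity gives $2\gb\cdot(\bb-\cb)\le\Lc(\bb)-\Lc(\cb)$. Adding the two proves \eqref{eq:gd}.

\begin{definition}
Let $\epsilon_0\in(0,1)$ be the constant of Lemma~\ref{lem:detect}. A solution $u$ is {\bf reachable at cost $T$} if there are a stable loss $\Lc$, an admissible norm $Y$ and a vector $\cb$ with
\[
\|\cb\|^2\le T\Lc(0)\qquad\text{and}\qquad\|u_\cb-u\|_Y\le\epsilon_0\|u\|_Y .
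\]
\end{definition}

Taking $\bb=0$ in \eqref{eq:gd} gives $\|\cb_n\|^2\le\sum_{i<n}\Lc_i(0)$, where $\Lc_i$ is the loss at step $i$. Thus a solution that stable gradient descent finds to relative error $\epsilon_0$ within $T$ steps is reachable at cost $T$.

For random-phase networks, our lower bounds concern only losses that satisfy the following condition.
\begin{itemize}
\item[(R)] Each $\nu_j$ is a scalar multiple of one measure, fixed independently of the phases. The scalars are arbitrary.
\end{itemize}

\section{Main Results}\label{sec:main}
We first turn trainability into inequalities for the spectral measure. We then show that sums of few product measures can satisfy these inequalities only at a large cost, and finally give a criterion for matching upper bounds.

\subsection{Spectral Mass and Trainability}
Let $B_{\ze}=\ze+[-\frac12,\frac12]^2$. For a polynomial $q$, define
\[
S(q)=\max_{\ze\in\R^2}\int_{B_{\ze}}|q|^2d\rho,\qquad\Sigma=S(p)+S(1)>0 .
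\]
Summing over unit squares gives, for every $f\ge0$,
\begin{equation}\label{eq:sum}
\int|q|^2f\,d\rho\le S(q)\sum_{\ze\in\mathbb Z^2}\sup_{B_{\ze}}f .
\end{equation}
Stability limits the total weight $|\nu_j|$ of each term of the loss, wherever its points are placed.

\begin{lemma}\label{lem:cap}
Suppose that $\Ac_j$ evaluates a differential operator with symbol $q\in\{p,1,\irm\tau\}$. For a sine--cosine network, every stable loss satisfies $|\nu_j|S(q)\le4$. For a random-phase network, with probability at least $1-\delta$, every stable loss obeying (R) satisfies $|\nu_j|S(q)\lesssim1$ for all such $j$.
\end{lemma}
\begin{proof}
Let $\ze$ attain $S(q)$ and put $\ell(v)=\int e^{-\irm\ze\cdot\xb}\Ac_jv\,d\nu_j$. Stability gives $\int|\Ac_ju_\cb|^2d\nu_j\le\|\cb\|^2$ for real $\cb$, hence also for complex $\cb$. By the Cauchy--Schwarz inequality, $\sum_n|\ell(\varphi_n)|^2\le|\nu_j|$. For $\om\in B_{\ze}$ and $\xb\in\overline D$ we have $|(\om-\ze)\cdot\xb|\le1$. Since $\cos1>\frac12$, it follows that $|\hat\ell(\om)|\ge\frac12|q(\om)||\nu_j|$. Now \eqref{eq:parseval} gives $\frac14|\nu_j|^2S(q)\le|\nu_j|$.

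For random phases, (R) fixes $\ell$ up to a scalar. It suffices to show that introducing the phases is unlikely to reduce $\sum_n|\ell(\varphi_n)|^2$ by more than a constant factor. Replace $\ell$ by its real or imaginary part, whichever carries at least half of the sum. In a product, the values of $\ell$ on the four features with given frequencies form a $2\times2$ matrix $\Bb$. Its value on the corresponding random-phase feature is $2\eb^\top\Bb\eb'$, where $\eb,\eb'$ are independent uniform unit vectors. Using $\mathbb P(|\cos b|<s)\le s$ twice, we get
\[
\mathbb P\big(|\eb^\top\Bb\eb'|<s^2\|\Bb\|_F/\sqrt2\big)\le2s .
\]
By Markov's inequality, with probability at least $1-4s$ the blocks for which this event occurs carry at most half of $\sum\|\Bb\|_F^2$. Take $s=\delta/12$ and a union bound over $j$. Plain networks are treated in the same way, with $2\times1$ blocks.
\end{proof}

Next we choose the test solutions. Let $\kappa=K/C_0$ for a large constant $C_0$, and put
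\begin{equation}\label{eq:scales}
\Lambda=\kappa^{\gamma_J},\qquad k_0=1,\qquad k_j=\Lambda^{1/\gamma_j}\quad(1\le j\le J).
\end{equation}
Then $k_J=\kappa$, and the formulas for $\gamma_j$ give
\begin{equation}\label{eq:rec}
\text{(H)}\quad k_1^7=\Lambda^3,\quad k_j^7/k_{j-1}=\Lambda^4\ \ (j\ge2);
\qquad\qquad\text{(W)}\quad k_j^3/k_{j-1}=\Lambda\ \ (j\ge1).
\end{equation}
Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, and let $\psi(\xb)=\chi(x)\chi(t)$. Let $o$ be the order of $\Pc$. The {\bf test solutions} are the following, where $k\in\{k_1,\dots,k_J\}$. Each has only one nonzero datum $\Ac_ju$.
\begin{center}
\begin{tabular}{lllcc}
\toprule
Type & $u$ & Problems & $j$ & $\sup|\Ac_ju|$\\
\midrule
slow & $\psi$ & (H), (W) & $0$ & $O(1)$\\
slow & $1$ & (W) & $1$ & $O(1)$\\
slow & $\sin(\pi x)\sin(\pi at)$ & (W) & $2$ & $O(1)$\\
boundary layer & $\cos(kx)\exp(-t\sqrt{k^2-\mu})$ & (H) & $1$ & $O(1)$\\
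wave packet & $\psi\cos(k(x-at))$ & (T), (W) & $0$ & $O(k^{o-1})$\\
standing wave & $\cos(kx)\cos(akt)$ & (W) & $1$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}
For $0\le r\le7$, the layer has $\|u\|_r\asymp k^{r-1/2}$, and the packet and standing wave have $\|u\|_r\asymp k^r$. The standing wave also has $\|u\|_{H^s(\Gamma)}\asymp k^s$ for $s=\frac12,1$. So all test solutions lie in $U_K$ once $C_0$ is large.

To measure the spectral mass that they require, let $\alpha_1(s)=\beta_1(s)=\jb s^{-6}$. For $k\in\{k_1,\dots,k_J\}$, let
\[
\alpha_k(s)=\jb{s-k}^{-6},\qquad
\beta_k(s)=\begin{cases}(s/k)^4\jb{s/k}^{-6}&\text{for (H)},\\(s/k)^2\jb{s+ak}^{-8}&\text{for (T) and (W)}.\end{cases}
\]
In all cases put $m_k=\int\alpha_k(\xi)\beta_k(\tau)\,d\rho$.

\begin{lemma}\label{lem:detect}
There is $\epsilon_0>0$, depending only on the equation, with the following property. Suppose that a Fourier network satisfies the conclusion of Lemma~\ref{lem:cap}, and that every test solution is reachable at cost $T$. Then the masses below are positive, and
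\begin{align}
\text{\rm(H)}\quad&S(p)\lesssim Tm_1,\qquad S(1)\lesssim Tm_k\quad(k=k_1,\dots,k_J);\label{eq:dH}\\
\text{\rm(T)}\quad&S(p)\lesssim Tm_\kappa;\label{eq:dT}\\
\text{\rm(W)}\quad&S(\tau)\lesssim Tm_1,\qquad S(1)\lesssim Tm_k,\quad S(p)\lesssim Tk^2m_k\quad(k=k_0,\dots,k_J).\label{eq:dW}
\end{align}
\end{lemma}
\begin{proof}
Let $u$ be a test solution of frequency $k$, with $k=1$ for the slow ones. Let $\Lc,Y,\cb$ witness its reachability, and put $e=u_\cb-u$. We will find a functional $\ell$ with
\begin{equation}\label{eq:ell}
|\ell(u)|\gtrsim1,\qquad|\ell(e)|\lesssim\epsilon_0,\qquad|\hat\ell(\om)|^2\lesssim\alpha_k(\xi)\beta_k(\tau),
\end{equation}
where the constants depend only on the equation. For small $\epsilon_0$, \eqref{eq:ell} and \eqref{eq:parseval} give $1\lesssim\|\cb\|^2m_k$. If $\Ac_ju$ is the nonzero datum and $q$ is the symbol of $\Ac_j$, then Lemma~\ref{lem:cap} gives
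\[
S(q)\|\cb\|^2\le TS(q)|\nu_j|\sup|\Ac_ju|^2\lesssim T\sup|\Ac_ju|^2 .
\]
Hence $S(q)\lesssim Tm_k\sup|\Ac_ju|^2$, which is the claim. It remains to construct $\ell$. In each case, the last part of \eqref{eq:ell} comes from the rapid decay of the Fourier transform of a smooth cutoff.

\emph{Slow solutions.} Take $\ell(v)=\int_D\psi uv$. Then $\ell(u)$ is a positive constant, and $\|e\|_0\lesssim\|e\|_Y\le\epsilon_0\|u\|_Y\lesssim\epsilon_0$.

\emph{Boundary layers.} Take
\[
\ell(v)=k^{-1}\int_D\chi(x)e^{-\irm kx}\chi(kt)\,\partial_t^2v=k\int_D\chi(x)e^{-\irm kx}\chi''(kt)\,v .
\]
As $k\to\infty$, $\ell(u)\to\frac12\int\chi\cdot\int\chi(s)e^{-s}ds>0$. Up to a constant factor, $|\hat\ell|=(\tau/k)^2|\hat\chi(\xi-k)\hat\chi(\tau/k)|$. The two expressions for $\ell$ give $|\ell(v)|\lesssim k^{1/2-r}\|v\|_r$ for $r=2$ and $r=0$, hence for $0\le r\le2$. This settles $Y=H^r$. If $Y=X$, then $\|e\|_{L^2(\partial D)}\lesssim\epsilon_0$ and $\|\Pc e\|_0\lesssim\epsilon_0\sqrt\lambda$. Since $\lambda\le K^{\gamma_J}\le\Lambda^{9/7}=k_1^3$, Lemma~\ref{lem:pde} gives
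\[
|\ell(e)|\lesssim k^{-3/2}\|\Pc e\|_0+\|e\|_{L^2(\partial D)}\lesssim\epsilon_0 .
\]

\emph{Packets and standing waves.} For $\phi\in C_c^\infty(D)$ put
\[
\ell_\phi(v)=k^{-1}\int_D\phi\,e^{-\irm k(x-at)}\partial_tv .
\]
Up to a constant factor, $|\hat\ell_\phi|=|\tau/k|\,|\hat\phi(k-\xi,-ak-\tau)|$. Integration by parts and interpolation give $|\ell_\phi(v)|\lesssim k^{-r}\|v\|_r$ for $0\le r\le2$. As $k\to\infty$, $|\ell_\psi(u)|$ tends to $\frac a2\int\psi^2$ for the packet and to $\frac a4\int\psi$ for the standing wave. So $\ell=\ell_\psi$ works for $Y=H^r$. It also works for the standing wave with $Y=X$, because then $\|e\|_{1/2}\lesssim\|e\|_X\lesssim\epsilon_0k^{1/2}$.

For the packet with $Y=X$, we have $\|\Pc e\|_0\le\epsilon_0\|\Pc u\|_0\lesssim\epsilon_0k^{o-1}$. Take $\phi=\partial_t\psi+a\partial_x\psi\ne0$ and $\ell(v)=\ell_\phi(k^{1-o}\Pc v)$, so that $|\ell(e)|\lesssim\epsilon_0$. The function $k^{1-o}\Pc u$ equals $\phi\cos(k(x-at))$ for (T) and $2a\phi\sin(k(x-at))+O(1/k)$ for (W). Hence $|\ell(u)|\gtrsim1$. The additional factor in $\hat\ell$ satisfies $k^{1-o}|p(\om)|\lesssim\jb{\om-(k,-ak)}^2$, and the decay of $\hat\phi$ absorbs it.
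\end{proof}

\subsection{Lower Bounds for Product Networks}

\begin{theorem}[Sums of product networks]\label{thm:lower}
Fix one of the problems (H), (T), (W) and an integer $J\ge1$. There is $c>0$ such that the following holds for all large $K$. For every sum of at most $J$ sine--cosine product networks, some test solution $u\in U_K$ is not reachable at cost $cK^{\gamma_J}$. In particular, every run of stable gradient descent for this $u$ satisfies
\[
\|u_{\cb_n}-u\|_Y>\epsilon_0\|u\|_Y\qquad\text{for all }n\le cK^{\gamma_J}\text{ and all admissible }Y .
\]
For random-phase networks and losses obeying (R), the same holds with probability at least $1-\delta$, with $c$ depending also on $\delta$.
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{lem:cap}. We assume that all test solutions are reachable at cost $T$, and show that $T\gtrsim\Lambda$.

\emph{Transport.} The measure $\rho$ is invariant under $\xi\mapsto-\xi$, so $S(\tau-a\xi)=S(\tau+a\xi)=S(p)$. Since $2\tau^2\le(\tau+a\xi)^2+(\tau-a\xi)^2$, we get $S(\tau)\le S(p)$. By \eqref{eq:sum} and \eqref{eq:dT},
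\[
0<m_\kappa\lesssim\kappa^{-2}S(\tau)\lesssim\kappa^{-2}Tm_\kappa ,
\]
and hence $T\gtrsim\kappa^2$.

\emph{The rectangle inequality.} For (H) and (W), write $\rho$ as a sum of at most $J$ product measures. For each of the $J+1$ frequencies $k_0,\dots,k_J$, one of these measures supplies at least a fraction $1/J$ of $m_k$. So there are indices $i<j$ that are served by the same product measure. Put $k'=k_i$ and $k=k_j$. For a product measure, the product of the integrals of $\alpha_{k'}\otimes\beta_{k'}$ and $\alpha_k\otimes\beta_k$ does not change when $\beta_k$ and $\beta_{k'}$ are exchanged. Therefore
\begin{equation}\label{eq:rect}
m_{k'}m_k\le J^2I_1I_2,\qquad I_1=\int\alpha_k(\xi)\beta_{k'}(\tau)\,d\rho,\qquad I_2=\int\alpha_{k'}(\xi)\beta_k(\tau)\,d\rho .
\end{equation}

\emph{Wave equation.} The integrands of $I_1$ and $I_2$ are $\lesssim\jb{\xi-\zeta_1}^{-6}\jb{\tau-\zeta_2}^{-6}$, with $\ze=(k,-ak')$ and $\ze=(k',-ak)$, respectively. For large $K$ we have $k'\le k/2$, so $|p(\ze)|\gtrsim k^2$ at both corners. It follows that $|p(\om)|\gtrsim k^2$ whenever $|\om-\ze|$ is at most a small multiple of $k$. For all $\om$, therefore,
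\[
k^4\lesssim(1+|p(\om)|^2)\jb{\xi-\zeta_1}^4\jb{\tau-\zeta_2}^4 .
\]
By \eqref{eq:sum}, $I_1,I_2\lesssim k^{-4}\Sigma$. On the other hand, \eqref{eq:dW} gives $m_k\gtrsim\Sigma/(Tk^2)$, and likewise for $k'$. Inserting these bounds in \eqref{eq:rect} and using \eqref{eq:rec}, we obtain
\[
T\gtrsim k_j^3/k_i\ge k_j^3/k_{j-1}=\Lambda .
\]

\emph{Helmholtz equation.} Here $\jb\om^4\lesssim1+|p|^2$. Since $k\lesssim\jb\xi\jb{\xi-k}$, we have $\alpha_k(\xi)\lesssim k^{-4}\jb\xi^4\jb{\xi-k}^{-2}$. Moreover, $\beta_{k'}(\tau)\le\jb{\tau/k'}^{-2}$ and $\beta_k(\tau)=k^{-4}\tau^4\jb{\tau/k}^{-6}$. So \eqref{eq:sum} gives
\begin{equation}\label{eq:cornerH}
I_1\lesssim k'k^{-4}\Sigma,\qquad I_2\lesssim k^{-3}\Sigma,\qquad m_\kappa\lesssim\kappa^{-3}\Sigma .
\end{equation}
If $S(p)\le S(1)$, then $\Sigma\lesssim Tm_\kappa$ by \eqref{eq:dH}, and so $T\gtrsim\kappa^3\ge\Lambda$. Otherwise \eqref{eq:dH} gives $m_1\gtrsim\Sigma/T$. Since $m_1\lesssim S(1)$ by \eqref{eq:sum}, it also gives $m_{k_l}\gtrsim\Sigma/T^2$ for $l\ge1$. Now \eqref{eq:rect}, \eqref{eq:cornerH} and \eqref{eq:rec} yield
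\[
T^3\gtrsim k_j^7\ge\Lambda^3\quad\text{if }i=0,\qquad\qquad T^4\gtrsim k_j^7/k_i\ge\Lambda^4\quad\text{if }i\ge1 .\qedhere
\]
\end{proof}

For the two second-order equations, Gaussian factors stay far from these limits.

\begin{theorem}[Gaussian factors]\label{thm:gauss}
Consider (H) or (W), with $J=1$. Take a product network of any size, with equal amplitudes and with frequencies drawn from $N(0,\sigma_1^2)$ and $N(0,\sigma_2^2)$, for any $\sigma_1,\sigma_2>0$. For large $K$, with probability at least $1-\delta$, some test solution is not reachable at cost $cK^4/\log^2K$. Here $c>0$ depends only on the equation and on $\delta$. For random phases, the losses are assumed to obey (R).
\end{theorem}
\begin{proof}
Reachability is unchanged when all amplitudes are multiplied by one constant. So we may assume that $\E\rho$ is the law of $(\sigma_1Z_1,\sigma_2Z_2)$, where $Z_1,Z_2$ are independent standard Gaussians. Put $\sigma=\max(\sigma_1,\sigma_2)$, $V=(1+\sigma_1)(1+\sigma_2)$ and
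\[
G=\{\om:\ |\xi|\le C\sigma_1,\ |\tau|\le C\sigma_2,\ |p(\om)|\ge\sigma^2/C\}.
\]
Conditionally on the coordinate of smaller variance, $p$ is a constant plus $\pm\sigma^2Z^2$ or $a^2\sigma^2Z^2$, with $Z$ standard Gaussian. Since $Z^2$ has an integrable density, $\E\rho(G)\to1$ as $C\to\infty$, uniformly in $\sigma_1,\sigma_2$. Choose $C$ large in terms of $\delta$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\rho(G)\ge\tfrac12,\qquad m_1\lesssim\E m_1\lesssim1/V,\qquad m_\kappa\lesssim\E\jb{\sigma_1Z_1-\kappa}^{-6}.
\]
The set $G$ is covered by $O(V)$ unit squares. Hence $S(1)\gtrsim1/V$ and $S(p)\gtrsim\sigma^4/V$.

Apply Lemma~\ref{lem:cap} with $\delta/2$, and suppose that all test solutions are reachable at cost $T$. The inequality $S(p)\lesssim Tm_1$ gives $T\gtrsim\sigma^4$. This is enough if $\sigma^2\ge\kappa^2/(48\log\kappa)$. Otherwise $\mathbb P(|\sigma_1Z_1|\ge\kappa/2)\le2\kappa^{-6}$, so $m_\kappa\lesssim\kappa^{-6}$. Then $\kappa^{-2}\lesssim S(1)\lesssim Tm_\kappa$ gives $T\gtrsim\kappa^4$.
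\end{proof}

Reachability does not refer to an algorithm, so the theorems have further consequences.

\begin{corollary}\label{cor}
Let $u$ be a solution that is not reachable at cost $T_*$, as provided by Theorem~\ref{thm:lower} or~\ref{thm:gauss}, and consider losses allowed in that theorem. Suppose that $u_\cb$ has relative error at most $\epsilon_0$ in an admissible norm.
\begin{itemize}
\item[(i)] (Momentum.) Let $\cb=f(\Ab^\top\Ab)\Ab^\top\yb$ for a stable loss, where $1-sf(s)$ is a polynomial of degree at most $n$ that equals $1$ at $0$ and is bounded in modulus by $M$ on $[0,1]$. Then $2M(1+M)n^2>T_*$.
\item[(ii)] (Ridge objective.) Let $\Lc$ be a loss with $\nu_*=1$, not necessarily stable, and let $\Lc(\cb)\le\Lc(0)$. Then $\|\Ab\|^2>T_*$. If there are more coefficients than collocation residuals, then the Hessian of $\Lc$ has condition number greater than $T_*$.
\end{itemize}
\end{corollary}
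\begin{proof}
(i) As in the theory of semi-iterative methods~\cite{EHN}, the Markov inequality for polynomials gives $|f|\le2Mn^2$ on $[0,1]$. Also $|sf(s)|\le1+M$. Hence $\|\cb\|^2\le\sup_ssf(s)^2\,\Lc(0)\le2M(1+M)n^2\Lc(0)$.

(ii) We have $\|\cb\|^2\le\Lc(0)$, and $\Lc/\|\Ab\|^2$ is stable. Under the last assumption, the smallest eigenvalue of $\Ab^\top\Ab$ is $1$.
\end{proof}

\subsection{A Criterion for Fast Training}
Given weights $\lambda_j>0$, put $Q(v)=\sum_j\lambda_j\|\Ac_jv\|_{L^2}^2$. We say that $w$ {\bf trains in $O(\Lambda)$ steps in $Y$} if, for all $\epsilon,\delta\in(0,1)$, there are sampling parameters $R,n$, collocation measures $\nu_j$ and an integer $T\le C_\epsilon\Lambda$ with the following property. With probability at least $1-\delta$ over the network sampled from $w$, the loss \eqref{eq:loss} with $\nu_*=0$ is stable, and gradient descent from zero on this fixed loss gives
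\[
\|u_{\cb_T}-u\|_Y\le\epsilon\|u\|_Y\qquad\text{for all }u\in U_K .
\]
We require this for both sine--cosine and random-phase features. The constant $C_\epsilon$ is independent of $K$, while $R$, $n$ and the $\nu_j$ may depend on $K$.

\begin{proposition}\label{prop:upper}
Let $\Lambda\ge1$, let $Y$ be an admissible norm, and let $\Nc$ be a continuous seminorm on $H^6(D)$. Assume the following.
\begin{itemize}
\item[(a)] $Q(v)\lesssim\Lambda\|v\|_w^2$ and $\Nc(v)\lesssim\|v\|_w$ for all $v\in H_w$.
\item[(b)] There is a bounded linear extension operator $E:H^6(D)\to H_w$ with $\|Eu\|_w\lesssim\|u\|_Y$ for $u\in U_K$.
\item[(c)] For each $\theta>0$ there is $C_\theta$, independent of $K$, with $\|e\|_Y^2\le C_\theta Q(e)+\theta\Nc(e)^2$ for all $e\in H^6(D)$.
\end{itemize}
Then $w$ trains in $O(\Lambda)$ steps in $Y$.
\end{proposition}
\begin{proof}
Normalize $\|u\|_Y=1$ and fix $\varepsilon\in(0,1)$. The implied constants below do not depend on $\varepsilon$. By \eqref{eq:bern}, the normalized solutions are bounded in $H^7(D)$, so their extensions form a precompact subset of $H_w$. Let $v$ be obtained by restricting the Fourier transform of $Eu$ to $[-R,R]^2$. By precompactness and (a), one value of $R$ gives $Q(v-u)\le\varepsilon$ for all these $u$. By (a) and (b), $\|v\|_w\lesssim1$ and $\Nc(u)\lesssim1$.

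Let $\Phi$ restrict the functions of $H_w$ with spectrum in $[-R,R]^2$ to $D$, and let $\Phi_n\cb=u_\cb$. Regard both as operators into $H^6(D)$. The scaling of the amplitudes gives $\E\,\Phi_n\Phi_n^*=\Phi\Phi^*$. For a plain network, $\Phi_n\Phi_n^*$ is an average of $n$ independent bounded terms. For each product, it is an average of $n^2$ bounded terms, and two terms that share no index are independent. In both cases $\E\|\Phi_n\Phi_n^*-\Phi\Phi^*\|_{HS}^2\to0$ as $n\to\infty$.

The images of the closed unit balls under $\Phi_n$ and $\Phi$ are closed convex sets with support functions $\|\Phi_n^*\cdot\|$ and $\|\Phi^*\cdot\|$. Their Hausdorff distance in $H^6(D)$ is therefore at most $\|\Phi_n\Phi_n^*-\Phi\Phi^*\|^{1/2}$. Since $Q^{1/2}$ and $\Nc$ are continuous seminorms, for large $n$ the following holds with probability at least $1-\delta$. For all $\cb$,
\[
Q(u_\cb)\lesssim\Lambda\|\cb\|^2,\qquad\Nc(u_\cb)\lesssim\|\cb\|,\qquad\|u_\cb\|_6\le(\|\Phi\|+1)\|\cb\|,
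\]
and for every normalized $u$ there is $\bb$ with $\|\bb\|\lesssim1$ and $Q(u_\bb-u)\le2\varepsilon$.

Let $\widetilde Q$ be a Riemann sum for $Q$. Since $H^6(D)\subset C^3(\overline D)$, a sufficiently fine deterministic grid gives, for all $\cb$ and all normalized $u$,
\[
|(\widetilde Q-Q)(u_\cb-u)|\le\varepsilon(1+\|\cb\|^2),\qquad\widetilde Q(u_\cb)\le C_1\Lambda\|\cb\|^2,
\]
with $C_1\ge1$ independent of $K$ and $\varepsilon$. So $\Lc(\cb)=\widetilde Q(u_\cb-u)/(C_1\Lambda)$ is stable. Take $T=\lceil C_1\Lambda/\varepsilon\rceil$. The loss decreases along the iteration, so summing \eqref{eq:gd} gives
\[
\|\cb_T-\bb\|^2+T\Lc(\cb_T)\le\|\bb\|^2+T\Lc(\bb)\lesssim1 .
\]
Thus $\|\cb_T\|\lesssim1$, and $e=u_{\cb_T}-u$ satisfies $Q(e)\lesssim\varepsilon$ and $\Nc(e)\lesssim1$. By (c), $\|e\|_Y^2\lesssim C_\theta\varepsilon+\theta$. Choose first $\theta$ and then $\varepsilon$ in terms of $\epsilon$.
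\end{proof}

\begin{remark}
The proposition counts steps. It does not bound the numbers of features and collocation points. This suffices to establish sharpness, because the lower bounds hold for all values of these numbers.
\end{remark}

\begin{remark}
The transport bound in Theorem~\ref{thm:lower} uses only the reflection symmetry of $\rho$, so its constant does not depend on $J$. A real product of features carries equal mass in both directions of propagation, and the equation penalizes one of them.
\end{remark}

\section{Optimal Distributions for the Benchmarks}\label{sec:bench}
We now show that the exponents $\gamma_J$ are attained, and compare them with what is possible without products.

\begin{theorem}[Sharpness]\label{thm:upper}
For each of the three problems and each fixed $J\ge1$, there is a weight $w=\sum_jg_j(\xi)g_j(\tau)$ with at most $J$ terms that trains in $O(K^{\gamma_J})$ steps in the following norm:
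\begin{itemize}
\item for (H), the residual norm with $\lambda=K^{\gamma_J}$, and also $H^{5/3}(D)$ if $J=1$;
\item for (T), the norm $L^2(D)$;
\item for (W), the norm $H^1(D)$.
\end{itemize}
\end{theorem}

\begin{theorem}[Networks without product structure]\label{thm:free}
There are weights for plain networks that train, in the residual norm, in $O(1)$ steps for (T) and in $O(K)$ steps for (W). The order $K$ is optimal: for (W), the conclusion of Theorem~\ref{thm:lower} holds for every Fourier network, with $K$ in place of $K^{\gamma_J}$.
\end{theorem}

We prove both theorems one equation at a time, by checking the conditions of Proposition~\ref{prop:upper}. In the product constructions, $\Lambda$ and $k_j$ are given by \eqref{eq:scales} with $\kappa=K$, and $E$ is the Stein extension operator. It is bounded from $H^6(D)$ to $H_w$ because $1/w=O(\jb\om^{12})$ in each case. Condition (a) is always checked with \eqref{eq:trace}, and $\lambda_j=1$ unless stated otherwise.

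\subsection{Helmholtz Equation}
Take $\lambda_1=\Lambda$ and
\[
g_1(s)=\jb s^{-5/3}\jb{s/k_1}^{-4},\qquad
g_j(s)=\Lambda^{-1/2}(k_{j-1}+|s|)^{-1/2}\jb{s/k_j}^{-4}\quad(2\le j\le J).
\]
For $J=1$, each factor is the spectral density of a Mat\'ern kernel of smoothness $1/3$, tapered at frequency $K$.

By \eqref{eq:rec},
\[
\jb\om^4w\lesssim k_1^{7/3}+\sum_{j\ge2}\Lambda^{-1}k_j^{7/2}k_{j-1}^{-1/2}\lesssim\Lambda .
\]
Also $\sup g_j\cdot\int g_j\lesssim1$ for every $j$, since $k_j\le\Lambda$. Hence $Q(v)\lesssim\Lambda\|v\|_w^2$. For $Y=X$ we have $\|\cdot\|_Y^2=Q$, so (a) and (c) hold with $\Nc=0$.

For (b), bound $w$ from below by its $j$th term where $k_{j-1}\le\jb\om\le k_j$, and by its last term where $\jb\om\ge K$. Using $k_1^{7/3}=\Lambda$, we obtain
\[
1/w\lesssim\min(\jb\om^4,\Lambda\jb\om)+\Lambda K^{-11}\jb\om^{12}.
\]
Decompose $u=u_0+h$ as in Lemma~\ref{lem:pde}. With \eqref{eq:bern}, this gives
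\[
\|Eu\|_w^2\lesssim\|u_0\|_2^2+\Lambda\|h\|_{1/2}^2+\Lambda K^{-11}\|u\|_6^2\lesssim Q(u)+\Lambda K^{-3}\|u\|_2^2 .
\]
By \eqref{eq:smooth}, $\|u\|_2\lesssim\|u_0\|_2+L^{3/2}\|h\|_{1/2}+L^{-1}\|u\|_3$. If $L$ is a large multiple of $K$, then \eqref{eq:bern} lets us absorb the last term. Since $\Lambda\le K^3$, it follows that $\Lambda K^{-3}\|u\|_2^2\lesssim Q(u)$. This proves (b).

Now let $J=1$ and $Y=H^{5/3}$. Take $\Nc(e)=K^{-1/3}(\|\partial_x\partial_te\|_0+\|e\|_0)$. Then (a) holds because $(1+\xi^2\tau^2)w\lesssim K^{2/3}$. Condition (b) follows from $1/w\le\jb\om^{10/3}\jb{\om/K}^8$ and \eqref{eq:bern}. Finally, Lemma~\ref{lem:pde}, \eqref{eq:smooth} and \eqref{eq:necas} give
\[
\|e\|_{5/3}\lesssim\|\Pc e\|_0+L^{7/6}\|e\|_{L^2(\partial D)}+(K/L)^{1/3}\Nc(e).
\]
Since $\lambda_1=K^{7/3}$, taking $L$ to be a large multiple of $K$ proves (c).

\subsection{Linear Transport}
\emph{Product network.} Take the single product $w=\jb{\xi/K}^{-2}\jb{\tau/K}^{-2}$ of two Cauchy densities, and $\Nc=0$. Then $|p|^2w\lesssim K^2$, and the integral of $w$ along any line parallel to an axis is $O(K)$. This gives (a). Condition (b) for $Y=L^2$ follows from $1/w\le\jb{\om/K}^4$ and \eqref{eq:bern}. Condition (c) is the estimate $\|e\|_0\lesssim\|e\|_X$.

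\emph{Plain network.} Take $w=\jb{\tau+a\xi}^{-2}$, $\Lambda=1$ and $\Nc=0$. Then $|p|^2w\le1$, and the integrals of $w$ along lines parallel to the axes are bounded. This gives (a). Condition (b) is Lemma~\ref{lem:pde}, and (c) holds because $\|\cdot\|_X^2=Q$.

\subsection{Wave Equation}
\emph{Sum of products.} Take
\[
g_j(s)=(k_{j-1}+|s|)^{-1}\jb{s/k_j}^{-5}\quad(1\le j\le J),\qquad
\lambda_1=K\Lambda^{1/2},\qquad\Nc(e)=\lambda_1^{-1}\|e\|_3 .
\]
By \eqref{eq:rec}, $\jb\om^4w\lesssim\sum_jk_j^3/k_{j-1}\lesssim\Lambda$, and in the same way $\jb\om^6w\lesssim K^2\Lambda=\lambda_1^2$. Moreover,
\[
\sup g_j\le1,\qquad\int g_j\lesssim\log K,\qquad\int s^2g_j(s)\,ds\lesssim K^2 .
\]
Since $\gamma_J>2$, both $\lambda_1\log K$ and $K^2$ are $O(\Lambda)$. This gives (a).

Bounding $w$ from below by one term, as for (H), gives $1/w\lesssim\jb\om^2\jb{\om/K}^{10}$. So \eqref{eq:bern} gives (b) for $Y=H^1$. Lemma~\ref{lem:pde} and \eqref{eq:smooth} give
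\[
\|e\|_1\lesssim\|\Pc e\|_0+\|\Ac_2e\|_{L^2}+L\|e\|_{L^2(\Gamma)}+L^{-2}\|e\|_3 .
\]
Taking $L^2$ to be a large multiple of $\lambda_1$ proves (c). This completes the proof of Theorem~\ref{thm:upper}.

\emph{Plain network.} With $w_*$ as in \eqref{eq:wstar}, take
\[
w=w_*\frac{\jb\om}{\jb{\om/K}},\qquad\Lambda=\lambda_1=K,\qquad\Nc(e)=K^{-1/2}\|e\|_{H^1(\Gamma)} .
\]
Since $w\le Kw_*$, the estimate \eqref{eq:wtrace} gives $\|\Pc v\|_0^2+\|\Ac_2v\|_{L^2}^2+\|v\|_{H^1(\Gamma)}^2\lesssim K\|v\|_w^2$. Since $w\le\jb\om^2w_*$, \eqref{eq:trace} and \eqref{eq:wstar} give $\|v\|_{L^2(\Gamma)}\lesssim\|v\|_w$. This proves (a). Condition (c) for $Y=X$ follows from $\|e\|_{H^{1/2}(\Gamma)}^2\lesssim\|e\|_{L^2(\Gamma)}\|e\|_{H^1(\Gamma)}$.

For (b), let $Eu=u_0+h$ be the extension in Lemma~\ref{lem:pde}. Since $w\ge w_*$, we have $\|u_0\|_w\lesssim\|u\|_X$. With $q_\pm=\tau\pm a\xi$,
\[
1/w\le\jb{q_+}^2\jb{q_-}^2\big(\jb\om^{-1}+K^{-1}\big)\lesssim\jb{q_\mp}^2\big(\jb{q_\pm}+K^{-1}\jb{q_\pm}^2\big).
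\]
Up to constant factors, $q_+$ and $q_-$ are the variables dual to $y=x+at$ and $z=x-at$. Apply the upper signs to the term $F(y)\eta(z)$ of $h$, and the lower signs to the term $\eta(y)G(z)$. By the definition of $U_K$,
\[
\|h\|_w^2\lesssim\|u\|_{H^{1/2}(\Gamma)}^2+K^{-1}\|u\|_{H^1(\Gamma)}^2\lesssim\|u\|_X^2 .
\]

\emph{Optimality of the order $K$.} Take any Fourier network and the test solutions for $J=1$. On the event of Lemma~\ref{lem:cap}, suppose that they are all reachable at cost $T$. Using \eqref{eq:sum} and \eqref{eq:dW} alternately, we get
\[
0<\kappa^2m_\kappa\lesssim S(\tau)\lesssim Tm_1\lesssim TS(1)\lesssim T^2m_\kappa .
\]
Hence $T\gtrsim\kappa=K/C_0$. This completes the proof of Theorem~\ref{thm:free}.

\section{Conclusions}\label{sec:conc}
We have determined how far the frequency distributions of a product random feature network can reduce the worst-case number of stable gradient steps for three model equations on a square. For the Helmholtz and wave equations, tapered power laws lower the exponent from at least $4$ to $7/3$ and $3$, in $H^{5/3}$ and $H^1$ respectively, and no other factors do better. Sums of $J$ products have the exact exponents $\gamma_J$ in the norms of Theorem~\ref{thm:upper}. For the two hyperbolic equations, every fixed number of products needs at least order $K^2$ steps. Features that follow the characteristic set need only order $1$ or $K$ in the residual norm.

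Several questions remain open. Adam rescales the coefficients during training and L-BFGS adapts to the spectrum, so their iteration counts require other arguments. We have not shown that the lower bounds are attained in every admissible norm, and we have not determined the smallest width that attains them. It would also be useful to treat a number of products that grows with $K$, and products with more than two factors.

\appendix
\section{Some Useful Estimates}
\paragraph{Traces.} Let $\mathcal D$ be a constant-coefficient differential operator with symbol $q$. Plancherel's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:trace}
\|\mathcal Dv\|_{L^2(\R^2)}^2\lesssim\sup(|q|^2w)\,\|v\|_w^2,\qquad
\sup_t\|\mathcal Dv(\cdot,t)\|_{L^2(\R)}^2\lesssim\Big(\sup_\xi\int|q|^2w\,d\tau\Big)\|v\|_w^2,
\end{equation}
and likewise with the two variables exchanged. When the last supremum is finite, $t\mapsto\mathcal Dv(\cdot,t)$ is continuous into $L^2(\R)$, by density of band-limited functions. So if $v$ agrees on $D$ with some $u\in H^6(D)$, these traces agree with those of $u$ on $\partial D$.

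\paragraph{Sobolev inequalities.} The Stein extension operator~\cite{Stein} is bounded from $H^r(D)$ to $H^r(\R^2)$ for all integers $r\ge0$, and by interpolation for all real $r\ge0$. Let $e=e_0+h$, $L\ge1$ and $0\le s\le r\le n$. Extend the three functions. Using the decomposition at frequencies $|\om|\le L$, and $e$ itself at the others, gives
\begin{equation}\label{eq:smooth}
\|e\|_r\lesssim\|e_0\|_r+L^{r-s}\|h\|_s+L^{r-n}\|e\|_n .
\end{equation}
Ne\v cas' inequality~\cite{Necas} states that $\|f\|_0\lesssim\|f\|_{H^{-1}}+\|\nabla f\|_{H^{-1}}$ on a bounded Lipschitz domain. Apply it to $f=e_{xx}$, for which $f_t=(e_{xt})_x$ and $f_x=(\Delta e)_x-(e_{xt})_t$. Then use $e_{tt}=\Delta e-e_{xx}$, and absorb $\|e\|_1$ by interpolation. For (H), the result is
\begin{equation}\label{eq:necas}
\|e\|_2\lesssim\|\Pc e\|_0+\|\partial_x\partial_te\|_0+\|e\|_0 .
\end{equation}

\paragraph{Solution estimates.} Put $y=x+at$ and $z=x-at$. Fix $\eta\in C_c^\infty(\R)$ equal to $1$ near $[-a,1+a]$. Let
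\begin{equation}\label{eq:wstar}
w_*=\jb{\tau+a\xi}^{-2}\jb{\tau-a\xi}^{-2},\qquad\text{so that}\qquad
\jb\om^2w_*\lesssim\jb{\tau+a\xi}^{-2}+\jb{\tau-a\xi}^{-2}.
\end{equation}
The norm $\|v\|_{w_*}$ is equivalent to the sum of the $L^2(\R^2)$ norms of $v$, $v_y$, $v_z$ and $v_{yz}$. For (W), \eqref{eq:trace} gives
\begin{equation}\label{eq:wtrace}
\|v\|_1+\|\Pc v\|_0+\|v\|_{H^1(\Gamma)}+\|\Ac_2v\|_{L^2}\lesssim\|v\|_{w_*}.
\end{equation}

\begin{lemma}\label{lem:pde}
Let $u\in H^6(D)$. The following objects exist and depend linearly on $u$.
\begin{itemize}
\item[\rm(H)] A decomposition $u=u_0+h$ with $\|u_0\|_2\lesssim\|\Pc u\|_0$ and $\|h\|_{1/2}\lesssim\|u\|_{L^2(\partial D)}$.
\item[\rm(T)] An extension $Eu$ with $\|Eu\|_{L^2(\R^2)}+\|\Pc Eu\|_{L^2(\R^2)}\lesssim\|u\|_X$.
\item[\rm(W)] An extension $u_0+h$ with $\|u_0\|_{w_*}\lesssim\|\Pc u\|_0+\|\Ac_2u\|_{L^2}$ and $h=F(y)\eta(z)+\eta(y)G(z)$, where
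\[
\|h\|_s\lesssim\|F\|_{H^s(\R)}+\|G\|_{H^s(\R)}\lesssim\|u\|_{H^s(\Gamma)},\qquad0\le s\le1 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(H) We use two classical facts. On a bounded convex domain, $\Delta:H^2\cap H_0^1\to L^2$ is an isomorphism~\cite[Chapter~3]{Grisvard}. On a bounded Lipschitz domain, a harmonic $h_1\in H^1$ satisfies $\|h_1\|_{1/2}\lesssim\|h_1\|_{L^2(\partial D)}$~\cite[Section~5]{JK}. The first fact also holds for $\Pc$, since $\mu$ lies below the first Dirichlet eigenvalue $2\pi^2$. Let $u_0\in H^2\cap H_0^1$ solve $\Pc u_0=\Pc u$, put $h=u-u_0$, and let $h_1$ be the harmonic function with the trace of $u$. Then $h-h_1\in H_0^1$ and $\Pc(h-h_1)=-\mu h_1$. So $\|h-h_1\|_2\lesssim\|h_1\|_0$, and the claim follows.

(T) Let $f$ be $\Pc u$ extended by zero, and put $V(x,t)=\int_0^tf(x-a(t-s),s)\,ds$. Both $\sup_t\|V(\cdot,t)\|_{L^2(\R)}$ and $\|V(1,\cdot)\|_{L^2(0,1)}$ are $\lesssim\|f\|_{L^2}$. On $D$ we have $u-V=G(x-at)$, where
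\[
G(x)=u(x,0),\qquad G(-at)=G(1-at)+V(1,t)-\Ac_2u(t)\qquad(0\le x,t\le1).
\]
Applying the second relation $\lceil a\rceil$ times gives $\|G\|_{L^2(-a,1)}\lesssim\|u\|_X$. Extend $G$ by zero and take $Eu=\eta(t)(V+G(x-at))$.

(W) For data $g$ on $\Gamma$ and $g_1$ on $(0,1)$, define $F$ on $[0,1+a]$ and $G$ on $[-a,1]$ by
\begin{gather*}
F(x)+G(x)=g(x,0),\qquad F(x)-G(x)=\frac1a\int_0^xg_1\qquad(0\le x\le1),\\
G(-s)=g(0,s/a)-F(s),\qquad F(1+s)=g(1,s/a)-G(1-s)\qquad(0<s\le a).
\end{gather*}
The second line determines $F$ and $G$ in $\lceil a\rceil$ stages. If $g$ is continuous on $\Gamma$, the pieces join continuously. Hence $(g,g_1)\mapsto(F,G)$ is bounded from $H^s(\Gamma)\times L^2$ to $H^s\times H^s$ for $s=0$ and $s=1$, and by interpolation for $0\le s\le1$. Extend $F$ and $G$ to $\R$ by a fixed extension operator, and put $\mathcal S(g,g_1)=F(y)\eta(z)+\eta(y)G(z)$. Then
\[
\|\mathcal S(g,g_1)\|_{w_*}\lesssim\|g\|_{H^1(\Gamma)}+\|g_1\|_{L^2}.
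\]

Let $f$ be $\Pc u$ extended by zero. In the coordinates $(y,z)$ we have $\Pc=-4a^2\partial_y\partial_z$. Put
\[
V=-\frac{\eta(y)\eta(z)}{4a^2}\int_{-\infty}^y\int_{-\infty}^zf .
\]
Then $\|V\|_{w_*}\lesssim\|f\|_{L^2}$, and $V\in C^1$ because no side of $D$ is characteristic. On the convex set $D$ we have $\partial_y\partial_z(u-V)=0$, so $u-V$ is the sum of a function of $y$ and a function of $z$. Normalized to agree at $0$, these two functions satisfy the relations above for the data of $u-V$. Thus $u=V+\mathcal S(\Ac_1(u-V),\Ac_2(u-V))$ on $D$. Take
\[
h=\mathcal S(\Ac_1u,0),\qquad u_0=V+\mathcal S(-\Ac_1V,\Ac_2(u-V)),
\]
and apply \eqref{eq:wtrace} to $V$.
\end{proof}

\end{document}
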